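# Smoothed Linear Programs Are Strongly Convex in Law: The Optimal Depth of PDHG-Net

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks for linear programming (LP), such as PDHG-Net, are trained to output optimal solutions. Their guarantees, however, concern the primal-dual gap, and converting a gap into a distance requires condition numbers that can grow with the instance. We show that a small random perturbation removes this obstacle for every constraint matrix. The main tool is an exact identity: when the costs and upper bounds of an LP are perturbed by exponential variables, its optimal solution has the same law as the solution of a strongly convex quadratic program. We deduce that a PDHG-Net of width 9 and depth $O(\chi R\,\epsilon^{-3/2})$ predicts the primal solution with mean squared error $\epsilon$ at every problem size. Here $\chi$ depends only on the perturbation, and $R$ bounds the normalized norm of a dual solution. A matching lower bound holds for message-passing networks of any width. For Gaussian right-hand sides, we also prove a dimension-free error bound with the optimal exponent, which applies to the output of any solver.

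## 1 Introduction

The largest linear programs (LPs) are increasingly solved by first-order methods (FOMs), in particular by the Primal-Dual Hybrid Gradient method (PDHG) (Chambolle & Pock, 2016; Applegate et al., 2021). When many related instances must be solved, learning to optimize (L2O) offers a further saving, since a network trained on past instances can predict the solution of the next one.

Li et al. (2024a) combined the two ideas in PDHG-Net. They train this network on the squared distance to the optimal solution and use its output as a warm start. In their experiments the speedup tracks that distance, and it persists on instances larger than those used for training. Their theorem shows that $O(1/\epsilon)$ neurons give a primal-dual gap of $\epsilon$.

The theorem does not bound the training loss, because an LP can have almost optimal points far from its optimum. The usual distance bounds involve Hoffman-type constants (Applegate et al., 2023), and average-case bounds for random matrices grow polynomially with the dimension (Xiong, 2025). This leaves a basic question open:

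> *How deep must a network be to predict the optimal solution of a large LP, and can that depth be independent of the size of the LP?*

We answer this question for smoothed LPs with an arbitrary, unperturbed constraint matrix. The answer rests on an identity whose simplest case is the following. Let $P\subset\mathbb R^n_{\ge0}$ be any down-closed polytope, and let $w,u$ have independent standard exponential entries. Then

$$\operatorname{argmax}\{w^\top x:\ x\in P,\ x\le u\}\ \overset{d}{=}\ \mathrm{Proj}_P(w). \tag{1}$$

The left side can jump under a tiny change of the data. The right side is a 1-Lipschitz function of $w$.

The paper makes four contributions.

- **Hidden strong convexity.** We prove the general form of (1) (Theorem 2.2). It implies that quadratic regularization moves the solution of a smoothed LP only slightly, with a bound that does not depend on the matrix.
- **Optimal depth.** Depth $\Theta(\chi R\,\epsilon^{-3/2})$ is sufficient and necessary for primal loss $\epsilon$ (Theorems 2.4 and 2.5). The same network reaches optimality error $\epsilon$ with $O(\epsilon^{-3/4})$ neurons in place of $O(1/\epsilon)$, and this is also optimal.
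- **A dimension-free error bound.** With random costs and a Gaussian right-hand side, the loss of any predictor is at most a constant times the square root of its optimality error (Theorem 3.1).
- **Size generalization.** The loss of every trained PDHG-Net transfers between instance families that look alike locally (Corollary 3.3).

Related work is discussed in Appendix A, and the proofs follow it.

## 2 Size-Independent Prediction for Large-Scale LP

### 2.1 PDHG-Net and Its Training Loss

We consider the LP

$$\min\ c^\top x\quad\text{s.t.}\quad Gx\ge h,\quad l\le x\le u,$$

with $G\in\mathbb R^{m\times n}$ and Lagrangian $L(x,y)=c^\top x+y^\top(h-Gx)$. It is scaled so that $\|G\|_2\le1$ and $0\le l\le u\le1$. Unmarked norms are Euclidean.

PDHG-Net starts from $X^0=[x^0,l,u,c]$ and $Y^0=[y^0,h]$, where we take $x^0=0$ and $y^0=0$. Its layers are

$$\begin{aligned}X^{k+1}&=\mathrm{ReLU}\big(X^kU^k_x-\tau_k(c\mathbf 1^\top-G^\top Y^kU^k_y)\big),\\ Y^{k+1}&=\mathrm{ReLU}\big(Y^kV^k_y+\sigma_k(h\mathbf 1^\top-2GX^{k+1}W^k_x+GX^kV^k_x)\big).\end{aligned}$$

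The width is the number of columns, or channels. The output is a fixed linear combination of the last channels.

Join variable $i$ to constraint $j$ when $G_{ji}\ne0$. A predictor is **$K$-local** if its output at each variable depends only on the data within graph distance $2K$. It may also use node identities and independent randomness. Every $K$-layer PDHG-Net is $K$-local, whatever its width.

Fix $R>0$. Let $\Omega$ be the event that the LP is feasible and has an optimal multiplier $y^*\ge0$ with $\|y^*\|\le R\sqrt n$. Define

$$f(x)=c^\top x+2R\sqrt n\,\|(h-Gx)_+\|,$$

and let $x^*$ minimize $f$ over $[l,u]$. On $\Omega$, $L(x,y^*)$ is at least the LP value for all $x\in[l,u]$. Hence $x^*$ solves the LP, and

$$f(x)-f(x^*)\ \ge\ \max\big\{R\sqrt n\,\|(h-Gx)_+\|,\ |c^\top(x-x^*)|\big\}. \tag{2}$$

For a random instance and a prediction $\hat x\in[l,u]$, the **loss** and the **optimality error** are

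$$\mathcal L(\hat x)=\tfrac1n\mathbb E\big[\|\hat x-x^*\|^2\,\mathbf 1_\Omega\big],\qquad \mathcal G(\hat x)=\tfrac1n\mathbb E\big[(f(\hat x)-f(x^*))\,\mathbf 1_\Omega\big].$$

Thus $\mathcal L$ is the primal part of the training loss, per variable. In this normalization, the argument of Li et al. (2024a) gives $\mathcal G=O(R/K)$ at depth $K$. No such bound holds for $\mathcal L$, even when the costs are completely random.

**Example 2.1.** Take $x\in[0,1]^n$, with $x_i=x_j$ along the edges of a 3-regular expander and independent costs uniform on $[-1,1]$. By the spectral gap, the centered cost vector can be routed by a flow of norm $O(\sqrt n)$. This flow is an optimal multiplier, so $\Omega$ always holds for a suitable constant $R$. The solution is $\mathbf 1$ or $\mathbf 0$ according to the sign of $\sum_ic_i$, which is asymptotically independent of any bounded set of costs. For fixed $K$, every $K$-local predictor therefore has $\mathcal L\ge\frac14-o(1)$.

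### 2.2 Smoothed LP Problems and Hidden Strong Convexity

The situation changes when a few upper bounds are also random. Start from an arbitrary base instance $(G,h,l,\bar u,\bar c)$ and numbers $\alpha_i,\beta_i>0$. The **smoothed LP** has

$$c_i=\bar c_i-\alpha_iE_i,\qquad u_i=\min\{\bar u_i,\ l_i+E_i'/\beta_i\}, \tag{3}$$

where the $E_i,E_i'$ are independent standard exponential variables. For $0\le l\le\bar u\le1$, cost $i$ moves by $\alpha_i$ on average, and bound $i$ changes with probability at most $\beta_i$. Put $\kappa_i=\alpha_i\beta_i$, and fix any

$$\chi\ \ge\ \frac1n\sum_{i=1}^n\frac1{\kappa_i}.$$

**Theorem 2.2 (strong convexity in law).** *Let $l\in\mathbb R^n$ and $l\le\bar u\le+\infty$. Let $F:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be a fixed closed convex function with $F(l)<\infty$, and put $\tilde u_i=\min\{\bar u_i,\ l_i+E_i/\beta_i\}$. The following minimizers are almost surely unique, and*

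$$\operatorname*{argmin}_{l\le x\le u}\ \big\{F(x)+c^\top x\big\}\ \overset{d}{=}\ \operatorname*{argmin}_{l\le x\le\tilde u}\ \Big\{F(x)+c^\top x+\frac12\sum_i\kappa_i(x_i-l_i)^2\Big\}.$$

We call the problem on the right the *twin*. It uses the same variable $E_i$ in the cost and in the bound. To obtain (1), let $F$ be the indicator of $P$, with $l=\bar c=0$, $\bar u=\infty$ and $\alpha_i=\beta_i=1$. The constraint $x\le E$ in the twin can then be dropped because $P$ is down-closed.

The two minimizers need not be close on a given instance, so solving the twin does not solve the LP. The identity is useful because the bias of quadratic regularization is controlled by a difference of squared norms, and the expectation of each norm can be computed in the twin. Write $f_\lambda=f+\frac\lambda2\|\cdot\|^2$, let $x_\lambda$ minimize it over $[l,u]$, and set

$$\Delta(\lambda)=f_\lambda(x^*)-f_\lambda(x_\lambda)\ge0 .$$

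**Proposition 2.3.** *For every smoothed LP and every $\lambda>0$,*

$$\mathbb E\,\Delta(\lambda)\le\tfrac12\chi\lambda^2n,\qquad\text{and hence}\qquad \mathbb E\|x_\lambda-x^*\|^2\le\chi\lambda n .$$

### 2.3 Design of the Network

We unroll an accelerated form of PDHG (Chambolle & Pock, 2016) on the regularized problem. Let $\gamma_k=\lambda k/3$, $x^{-1}=x^0=0$ and $y^0=0$. For $k=1,\dots,K$, set

$$\begin{aligned}y^k&=\Big(y^{k-1}+\gamma_k\Big[h-G\big(x^{k-1}+\tfrac{k-1}k(x^{k-1}-x^{k-2})\big)\Big]\Big)_+,\\ x^k&=\mathrm{Proj}_{[l,u]}\Big(\frac{\gamma_kx^{k-1}-c+G^\top y^k}{\gamma_k+\lambda}\Big).\end{aligned}\tag{4}$$

The output is $\hat x=\sum_kkx^k/\sum_kk$. From now on,

$$\theta=(\chi R/K)^{2/3}.$$

**Theorem 2.4 (upper bound).** *Suppose $\chi R\ge1$, and take $\lambda=\theta/\chi$. A PDHG-Net of width 9 and depth $K+1$, whose weights depend only on $(K,\chi,R)$, computes $\hat x$. For every $m$, $n$ and base instance,*

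$$\mathcal L(\hat x)\le54\,\theta,\qquad \mathcal G(\hat x)\le27\,\theta^2/\chi .$$

*If the costs are instead any independent variables with densities bounded by $1/\alpha_i$, independent of $u$, both bounds hold with an extra factor $O(\log(2+1/\theta))$.*

No sparsity, rank or nondegeneracy assumption is made on $G$. By conditioning, the base instance may itself be random, provided it is independent of the perturbation. For example, a uniform variable on $[0,1]$ can be written as $\min\{\bar u_i,E'_i\}$ with $\mathbb P(\bar u_i>t)=(1-t)e^t$. The theorem therefore covers uniform costs and uniform capacities on any matrix.

### 2.4 Optimality of the Depth

Neither more channels nor better training can improve these rates over the class of smoothed LPs.

**Theorem 2.5 (lower bound).** *Let $\chi,R>0$, and let $K\ge\chi R$ be an integer. There is a distribution of smoothed LPs with parameter $\chi$ and $\mathbb P(\Omega)\ge0.99$ on which every $K$-local predictor satisfies*

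$$\mathcal L\ge\theta/700,\qquad \mathcal G\ge\theta^2/(700\chi).$$

*If $(\alpha_i,\beta_i)$ is required to be the same for all $i$, there is such a distribution with $\mathcal L\ge\chi R/(1200K)$.*

For $\chi R\ge1$ and small $\epsilon$, the least depth that works for all smoothed LPs is therefore

$$\Theta\big(\chi R\,\epsilon^{-3/2}\big)\ \text{ for }\mathcal L\le\epsilon,\qquad \Theta\big(\chi^{1/4}R\,\epsilon^{-3/4}\big)\ \text{ for }\mathcal G\le\epsilon .$$

## 3 Consequences for Solvers and Trained Networks

### 3.1 A Dimension-Free Error Bound

In many instance families the bounds are fixed while prices and demands vary. In that setting we can control all near-optimal points at once.

**Theorem 3.1.** *Let $\|G\|_2\le1$ and $h\sim N(h_0,s^2I)$. Let the $c_i$ be independent of each other and of $h$, with densities at most $D$. Let $\psi$ be convex and Lipschitz, put $f(x)=c^\top x+\psi(h-Gx)$, and let $x^*$ minimize $f$ over $[0,1]^n$. With $\chi_s=220De^{12/s^2}$, every $\lambda>0$ satisfies*

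$$\mathbb E\max_{x\in[0,1]^n}\Big\{\lambda\|x-x^*\|^2-\big(f(x)-f(x^*)\big)\Big\}\le\chi_s\lambda^2n .$$

**Corollary 3.2.** *For $G,c,h$ as in Theorem 3.1, with $l=0$ and $u=\mathbf 1$, the following hold.*

1. *Every prediction satisfies $\mathcal L\le2\sqrt{\chi_s\mathcal G}$.*
2. *The depth-$K$ network that reproduces averaged PDHG, with $\tau=1/(2R)$ and $\sigma=R$, has $\mathcal L\le5\sqrt{\chi_sR/K}$. With restarts at fixed times, a PDHG-Net of constant width and depth $O((1+\chi_sR)\epsilon^{-3/2})$ has $\mathcal L\le\epsilon$.*
3. *Suppose also that $c\sim N(c_0,s^2I)$ and that the constraints are soft, so that $z^*$ is the saddle point of $L$ on $[0,1]^n\times[0,1]^m$. If a prediction $\hat z$ in this set has expected duality gap at most $\epsilon(n+m)$, then $\mathbb E\|\hat z-z^*\|^2\le2\sqrt{\chi_s\epsilon}\,(n+m)$.*

Part 1 shows that training on $f$, which needs no labels, also controls the supervised loss. Part 3 covers the full primal-dual loss.

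The square root is optimal. For $G=0$ and costs uniform on $[-\frac12,\frac12]$, flipping the variables with $|c_i|\le\delta$ gives expected squared distance $2\delta n$ at expected cost $\delta^2n$. An exponential dependence on $1/s^2$ is also necessary (Appendix F).

### 3.2 Generalization Across Sizes

A network's output is a local function of the instance. By Theorem 2.4 the label is approximately local too, so the loss is nearly determined by local statistics.

**Corollary 3.3.** *Take two distributions of smoothed LPs, of any sizes, with common $\chi,R$ satisfying $\chi R\ge1$. For each, consider the radius-$(2K+2)$ neighborhood of a uniformly chosen variable, with its data, up to rooted isomorphism. Let $d$ be the total variation distance between the laws of these neighborhoods. Every PDHG-Net of depth at most $K+1$, with any width and weights and with output clipped to $[l,u]$, satisfies*

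$$|\mathcal L_1-\mathcal L_2|\le d+30(\chi R/K)^{1/3}+\mathbb P_1(\Omega^c)+\mathbb P_2(\Omega^c).$$

For instance, $d=0$ for identically smoothed fractional matching LPs on regular graphs of the same degree and sufficiently large girth, whatever the sizes of the graphs.

## 4 Conclusions and Future Direction

The solution of a smoothed LP has the law of the solution of a strongly convex program. This determines the depth that PDHG-Net needs to predict primal solutions, and that depth does not depend on the size of the LP.

The results concern what networks can represent, and we do not analyze training dynamics. The lower bound does not cover global pooling, and its sharp form uses unequal perturbation strengths. When all strengths are equal, the optimal depth lies between the orders $\epsilon^{-1}$ and $\epsilon^{-3/2}$. Finding the exact exponent in that case is a natural next problem.

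## A Related Work

### A.1 FOMs and Smoothed Analysis for LP

Distance guarantees for restarted PDHG depend on sharpness or on level-set geometry (Applegate et al., 2023; Xiong & Freund, 2026). Xiong (2025) obtains iteration bounds polynomial in the dimensions for random matrices. These results are logarithmic in $1/\epsilon$. Ours are polynomial in $1/\epsilon$ but do not depend on the size, and they depend on the normalized matrix only through $R$.

Smoothed analysis is due to Spielman & Teng (2004). Mangasarian & Meyer (1979) showed that sufficiently weak regularization preserves LP optimality, with a threshold that depends on the instance. Beier & Vöcking (2006) and Friedlander (2026) study the exact stability of discrete optima under random costs. Proposition 2.3 allows the optimum to move and obtains a dimension-free bound in return.

### A.2 Expressive Power and Locality

Chen et al. (2023) prove that graph neural networks approximate LP solutions at a fixed problem size. Li et al. (2024b) obtain polylogarithmic depth for approximating the objective of packing and covering LPs. Le & Weber (2026) study the transfer of optimal values across sizes. Locality of the optimizer itself is known for strongly convex network flow (Rebeschini & Tatikonda, 2019) and for particular random problems (Gamarnik et al., 2006). Theorem 3.1 is a quantitative form, for arbitrary matrices, of the essential uniqueness property that Aldous (2001) proved for random assignment.

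### A.3 Sources of the Techniques

The one-dimensional equivalence in Lemma B.1 is the switching relation of monotone estimation (Groeneboom, 1985), which we combine with Lindeberg-style replacement. Conditioning on an optimal basis and exploiting exponential costs go back to Dyer et al. (1986). Lemma D.1 follows Chambolle & Pock (2016). Chain instances are standard in lower bounds (Ouyang & Xu, 2021). Symmetrization and contraction are from Ledoux & Talagrand (1991), and restarting under an error bound is a standard device. We know of no earlier form of Theorem 2.2.

## B Proof of Theorem 2.2

We first record a fact used throughout. The minimum of $F(x)+c^\top x$ over a compact box is concave in $c$, and every minimizer is a supergradient. A finite concave function is differentiable almost everywhere. Hence the minimizer is almost surely unique whenever $c$ has a density given the other data.

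For a closed convex $\phi$ on $\mathbb R$ whose domain is a bounded interval containing its left endpoint, let $\phi'(t)$ denote the right derivative. Set it to $-\infty$ left of the domain and to $+\infty$ from the right endpoint on.

**Lemma B.1.** *Let $F$ be finite and strongly convex, and let $\phi_1,\dots,\phi_n$ be independent random functions of this kind. The law of the minimizer of $F(x)+\sum_i\phi_i(x_i)$ depends on the $\phi_i$ only through the laws of the individual variables $\phi_i'(t)$, for $i\le n$ and $t\in\mathbb R$.*

*Proof.* Fix $i$ and condition on all $\phi_j$ with $j\ne i$. Let

$$V(t)=\min_{x:\,x_i=t}\Big\{F(x)+\sum_{j\ne i}\phi_j(x_j)\Big\},$$

and let $x(t)$ be the unique point attaining this minimum. The function $V$ is finite and strongly convex. The full minimizer is $x(T)$, where $T$ minimizes $V+\phi_i$. By strict convexity,

$$T\le t\iff V'(t)+\phi_i'(t)\ge0 .$$

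So the conditional law of $T$, and hence of the whole vector $x(T)$, is determined by the laws of the $\phi'_i(t)$. We may therefore replace the $\phi_i$, one at a time, by independent functions with the same derivative laws. ∎

Let $\phi_i(t)=c_it$ on $[l_i,u_i]$, and let $\tilde\phi_i(t)=c_it+\frac{\kappa_i}2(t-l_i)^2$ on $[l_i,\tilde u_i]$. Both derivatives equal $-\infty$ for $t<l_i$ and $+\infty$ for $t\ge\bar u_i$. For $t=l_i+d\in[l_i,\bar u_i)$ and $p\in\mathbb R$, put $b=(\bar c_i-p)/\alpha_i$. Then

$$\begin{aligned}\mathbb P(\phi_i'(t)\le p)&=\mathbb P(E_i'>\beta_id,\ E_i\ge b)=e^{-\beta_id-b_+},\\ \mathbb P(\tilde\phi_i'(t)\le p)&=\mathbb P(E_i>\beta_id,\ E_i\ge\beta_id+b)=e^{-\beta_id-b_+}.\end{aligned}$$

Lemma B.1 now proves the theorem for finite, strongly convex $F$.

For general $F$, apply this to $F_j+\|\cdot\|^2/j$, where $F_j(x)=\min_z\{F(z)+j\|x-z\|^2\}$. The $F_j$ are continuous and convex, and they increase to $F$. Both boxes are compact, so in each problem every limit point of the minimizers solves the limiting problem. By uniqueness the minimizers converge almost surely, and equality in law passes to the limit. ∎

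## C Proof of Proposition 2.3

The function $t\mapsto\min f_t$ is concave and continuous on $[0,\infty)$, with derivative $\|x_t\|^2/2$ for $t>0$. Therefore

$$\Delta(\lambda)=\frac12\int_0^\lambda\big(\|x^*\|^2-\|x_t\|^2\big)\,dt. \tag{5}$$

For each $t\ge0$, apply Theorem 2.2 with $F(x)=2R\sqrt n\|(h-Gx)_+\|+\frac t2\|x\|^2$. Let $\tilde x_t\in[0,1]^n$ be the twin's minimizer, using the same $E$ for all $t$. Then $\mathbb E\|x_t\|^2=\mathbb E\|\tilde x_t\|^2$, where $x_0=x^*$.

Put $v=\tilde x_t-\tilde x_0$. Adding the strong convexity inequalities at these two minimizers gives

$$\sum_i(\kappa_i+t)v_i^2\le-t\,\tilde x_0^\top v\le t\|v\|_1 .$$

By Cauchy–Schwarz, $\|v\|_1^2\le t\|v\|_1\sum_i(\kappa_i+t)^{-1}$. Thus

$$\|\tilde x_0\|^2-\|\tilde x_t\|^2\le2\|v\|_1\le2\sum_i\frac t{\kappa_i+t}. \tag{6}$$

The right side is at most $2t\chi n$. Taking expectations in (5) gives $\mathbb E\Delta(\lambda)\le\chi\lambda^2n/2$. The second claim follows from $\frac\lambda2\|x^*-x_\lambda\|^2\le\Delta(\lambda)$. ∎

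**General costs.** Suppose $c_i$ has density at most $1/\alpha_i$. Its quantile function satisfies $Q_i(b)-Q_i(a)\ge\alpha_i(b-a)$ for $a<b$. Put $\omega_i=e^{-E_i}$, which is uniform on $(0,1)$, and define

$$\tilde\phi_i(t)=\int_{l_i}^tQ_i\big(\omega_ie^{\beta_i(r-l_i)}\big)\,dr\qquad\text{on }[l_i,\tilde u_i].$$

For $t\in[l_i,\bar u_i)$,

$$\mathbb P(\tilde\phi_i'(t)\le p)=e^{-\beta_i(t-l_i)}\,\mathbb P(c_i\le p)=\mathbb P(\phi_i'(t)\le p).$$

By Lemma B.1 these functions again give a twin for each positive regularization weight, and by a limit also for weight zero. Each $\tilde\phi_i$ is $\omega_i\kappa_i$-strongly convex, so (6) holds with $\omega_i\kappa_i$ in place of $\kappa_i$. Its right side increases with $t$, which gives

$$\mathbb E\Delta(\lambda)\le\lambda^2\sum_i\frac1{\kappa_i}\log\Big(1+\frac{\kappa_i}\lambda\Big)\le\chi\lambda^2n\log\Big(1+\frac1{\chi\lambda}\Big). \tag{7}$$

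The last step uses that $a\mapsto a\log(1+1/(a\lambda))$ is increasing and concave.

## D Proof of Theorem 2.4

Let $L_\lambda=L+\frac\lambda2\|x\|^2$ and $\hat y=\sum_kky^k/\sum_kk$.

**Lemma D.1.** *For all $x\in[l,u]$ and $y\ge0$, iteration (4) satisfies*

$$L_\lambda(\hat x,y)-L_\lambda(x,\hat y)\le\frac1{K^2}\Big(\frac\lambda3\|x\|^2+\frac3\lambda\|y\|^2\Big).$$

*Proof.* Write $d_k=x^k-x^{k-1}$ and $w^k=x^{k-1}+\frac{k-1}kd_{k-1}$. Optimality of the two proximal steps gives

$$\langle y-y^k,h-Gw^k\rangle\le\tfrac1{2\gamma_k}\big(\|y-y^{k-1}\|^2-\|y-y^k\|^2-\|y^k-y^{k-1}\|^2\big),$$

$$L_\lambda(x^k,y^k)-L_\lambda(x,y^k)\le\tfrac{\gamma_k}2\big(\|x-x^{k-1}\|^2-\|d_k\|^2\big)-\tfrac{\gamma_k+\lambda}2\|x-x^k\|^2 .$$

We also have the identity

$$k\big[L_\lambda(x^k,y)-L_\lambda(x^k,y^k)\big]=k\langle y-y^k,h-Gw^k\rangle-\big\langle y-y^k,\ G\big(kd_k-(k-1)d_{k-1}\big)\big\rangle .$$

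Define

$$\Phi_k=\tfrac3{2\lambda}\|y-y^k\|^2+\tfrac{\lambda(k+1)^2}6\|x-x^k\|^2+\tfrac{\lambda k^2}6\|d_k\|^2+k\langle y-y^k,Gd_k\rangle .$$

Since $\|G\|_2\le1$, Young's inequality gives $\Phi_k\ge0$ and

$$(k-1)\big|\langle y^k-y^{k-1},Gd_{k-1}\rangle\big|\le\tfrac3{2\lambda}\|y^k-y^{k-1}\|^2+\tfrac{\lambda(k-1)^2}6\|d_{k-1}\|^2 .$$

Multiply the two proximal inequalities by $k$, combine them with the identity and this estimate, and use $k^2+3k\ge(k+1)^2$. The result is

$$k\big[L_\lambda(x^k,y)-L_\lambda(x,y^k)\big]\le\Phi_{k-1}-\Phi_k .$$

Sum over $k$, use convexity, and divide by $\sum_kk\ge K^2/2$. ∎

**Loss.** On $\Omega$ the point $x^*$ is feasible, so $L_\lambda(x^*,\hat y)\le f_\lambda(x^*)$. Take $x=x^*$ in the lemma and maximize over $y\ge0$ with $\|y\|\le2R\sqrt n$. This gives

$$f_\lambda(\hat x)\le f_\lambda(x^*)+\eta n,\qquad \eta=\frac{\lambda/3+12R^2/\lambda}{K^2}. \tag{8}$$

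By strong convexity, $\|\hat x-x_\lambda\|^2\le2(\eta n+\Delta(\lambda))/\lambda$ and $\|x^*-x_\lambda\|^2\le2\Delta(\lambda)/\lambda$. Proposition 2.3 then yields

$$\mathcal L(\hat x)\le\frac{4\eta}\lambda+4\chi\lambda=\frac4{3K^2}+52\,\theta\le54\,\theta .$$

Here we used $R^2/(\lambda K)^2=\chi\lambda=\theta$, and $K^{-2}\le\theta$ because $\chi R\ge1$.

**Optimality error.** Put $g=f(\hat x)-f(x^*)$ and $S=\|x^*\|^2-\|\hat x\|^2$. Inequality (8) says that $g\le\eta n+\lambda S/2$. The definition of $\Delta(2\lambda)$ gives $\lambda S\le\Delta(2\lambda)+g$. Hence $g\le2\eta n+\Delta(2\lambda)$ on $\Omega$, and

$$\mathcal G(\hat x)\le2\eta+2\chi\lambda^2\le27\lambda\theta=27\theta^2/\chi .$$

For general costs, use (7) in place of Proposition 2.3.

**Realization.** Say that a vector is *stored* in a layer if it is a fixed linear combination of that layer's channels. Take $\tau_k=\sigma_k=1$.

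If $c$ is stored in $X^k$, the weights can cancel the term $-c\mathbf 1^\top$. Each channel of $X^{k+1}$ can then be $(a+G^\top b)_+$, for any $a$ stored in $X^k$ and $b$ stored in $Y^k$. Likewise, if $h$ is stored in $Y^k$, each channel of $Y^{k+1}$ can be $(b+Ga+Ga')_+$, where $a'$ is stored in $X^{k+1}$.

We let $X^{k+1}$ store $x^k$ and let $Y^k$ store $y^k$. Six primal channels carry the positive and negative parts of $c,l,u$. Two more store $x^k$ through the formula

$$\mathrm{Proj}_{[l,u]}(z)=l+(z-l)_+-(z-u)_+,$$

as in Li et al. (2024a). The ninth carries $\sum_{j<k}jx^j\ge0$. Three dual channels carry $h_+$, $h_-$ and $y^k$. Both updates in (4) have the permitted form, and $\hat x$ is stored in $X^{K+1}$. ∎

## E Proof of Theorem 2.5

**The instance.** Choose an integer $q\ge1$ and $\delta\in(0,\frac12]$ such that

$$24K\delta\le\chi R\,q^{3/2}. \tag{9}$$

Take $J=2K$ blocks of $M$ variables, with $M$ large. Add variables with zero columns until $n=qJM$. All variables have $l_i=0$, $\bar u_i=1$, $\beta_i=1$ and $\bar c_i=\alpha_i\log2$. Block variables have $\alpha_i=\alpha:=2/(q\chi)$, and the others have $\alpha_i=2/\chi$. The average of $1/\kappa_i$ is then at most $\chi$.

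Let $\mu=\mathbb Eu_i=1-1/e$. Draw $b$ uniformly from $\{b_0,b_1\}$, where $b_0=\mu/2$ and $b_1=\mu(1+\delta)/2$. Let $S_j$ be the sum of the variables in block $j$, and put $S_0=Mb$. Impose

$$\frac{S_j-S_{j-1}}{3\sqrt M}=0,\qquad j=1,\dots,J .$$

The matrix $A$ of these equations has norm at most $2/3$. Writing each equation as two inequalities gives $\|G\|_2\le2\sqrt2/3<1$.

**The solution.** Each block must sum to $Mb$, so it is filled in order of increasing cost up to a threshold $p_j$. For $p\le\alpha\log2$ we have $\mathbb E[u_i\mathbf 1_{c_i\le p}]=\mu e^{p/\alpha}/2$. By the law of large numbers, as $M\to\infty$ the thresholds tend to $0$ when $b=b_0$ and to $\alpha\log(1+\delta)$ when $b=b_1$. The squared distance between the two block solutions, divided by $M$, tends to $\frac\delta2\mathbb Eu_i^2\ge\frac\delta2\mu^2>\frac\delta6$.

For large $M$ there is therefore an event $\mathcal A$ of probability at least $0.99$, depending only on $(c,u)$, on which:

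- both LPs are feasible;
- all thresholds satisfy $|p_j|\le2\alpha\delta$;
- in every block, the two solutions have squared distance at least $\delta M/6$.

Set $\nu_j=3\sqrt M\sum_{j'\ge j}p_{j'}$. Then $A^\top\nu$ equals $p_j$ on block $j$, so $x^*$ minimizes $(c-A^\top\nu)^\top x$ over the box. Hence $y^*=(\nu_+,\nu_-)$ is an optimal multiplier. On $\mathcal A$, condition (9) gives

$$\|y^*\|\le6J\alpha\delta\sqrt{JM}=\frac{24K\delta}{\chi q^{3/2}}\sqrt n\le R\sqrt n .$$

So $\mathcal A$ implies $\Omega$ for both values of $b$.

**The predictor.** The value $b$ appears only in the first equation, whose distance to block $j$ is $2j-1$. A $K$-local predictor thus gives the same output on the last $K$ blocks for both values of $b$. Averaging over $b$,

$$\mathcal L\ge\frac{0.99}n\cdot\frac14\cdot\frac{K\delta M}6=\frac{0.99\,\delta}{48q}.$$

Summing the $J$ residuals and applying Cauchy–Schwarz gives

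$$\|(h-G\hat x)_+\|\ge\frac{|S_J(\hat x)-Mb|}{3\sqrt{JM}}.$$

The numerator averages at least $M\mu\delta/4$ over $b$. By (2),

$$\mathcal G\ge\frac{0.99\,R\mu\delta}{24K\sqrt q}.$$

Take $\delta=\frac12$ and $q=\lceil6/\theta\rceil\le7/\theta$, which satisfy (9). Since $R/K=\theta^{3/2}/\chi$, the first two bounds follow. For equal perturbation strengths, take $q=1$ and $\delta=\chi R/(24K)$. ∎

## F Proof of Theorem 3.1

We may assume that $\psi$ is differentiable. Indeed, its Moreau envelopes converge to it uniformly, the minimizers converge almost surely, and Fatou's lemma applies to the nonnegative maximum.

**Step 1: the noise shifts the box.** Write $h=h'-Ga$, where $a\sim N(0,s^2I)$ and $h'\sim N(h_0,s^2(I-GG^\top))$ are independent. Condition on $h'$, and put $\xi=x+a$ and $F(\xi)=\psi(h'-G\xi)$. The problem becomes the minimization of $c^\top\xi+F(\xi)$ over $\prod_i[a_i,a_i+1]$, with $F$ fixed. Let $\xi^*$ be the minimizer, and define

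$$V=\prod_i[a_i,a_i+1]-\xi^*,\qquad g(v)=c^\top v+F(\xi^*+v)-F(\xi^*),\qquad B=\{i:a_i<\xi_i^*<a_i+1\}.$$

The function $g$ is convex on $\mathbb R^n$ and $g(0)=0$. We must bound $\mathbb E\max_{v\in V}\{\lambda\|v\|^2-g(v)\}$.

**Step 2: variables at a bound.** Let $r=c+\nabla F(\xi^*)$. The optimality conditions give $g(v)\ge\sum_{i\notin B}|r_i||v_i|$ on $V$.

Fix $a$ and all costs except $c_i$. A minimizer $\zeta$ on the face $\xi_i=a_i$ can be chosen without reference to $c_i$. If $\xi^*$ lies on that face, then almost surely $\xi^*=\zeta$ and $r_i=c_i+\partial_iF(\zeta)\ge0$. Hence $\mathbb P(\xi_i^*=a_i,\ |r_i|\le\lambda)\le D\lambda$. The same holds for the upper face. Since $|v_i|\le1$,

$$\mathbb E\max_{v\in V}\Big\{\lambda\sum_{i\notin B}v_i^2-g(v)\Big\}\le\lambda\,\mathbb E\,\#\{i\notin B:|r_i|\le\lambda\}\le2D\lambda^2n. \tag{10}$$

**Step 3: random linear tests.** Let $t_i\ge0$ be square-integrable functions of $a$, and let $\varepsilon_i$ be independent uniform signs. We claim that

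$$\mathbb E\max_{v\in V}\Big\{\sum_i\varepsilon_it_iv_i-g(v)\Big\}\le\frac D2\sum_i\mathbb Et_i^2. \tag{11}$$

Fix $a$, and let $\mathrm{val}(c)$ be the optimal value. The signs are independent of $\xi^*$, so the left side equals $\mathbb E[\mathrm{val}(c)-\mathrm{val}(c-(\varepsilon_it_i)_i)]$.

Change one coordinate at a time. As a function $\varphi$ of $c_i$, the value is concave with slopes in $[a_i,a_i+1]$. Thus $-\varphi''$ is a measure of mass at most 1, and

$$\int_{\mathbb R}\Big[\varphi(z)-\frac{\varphi(z+t_i)+\varphi(z-t_i)}2\Big]dz\le\frac{t_i^2}2 .$$

The integrand is nonnegative and $c_i$ has density at most $D$. This proves (11).

**Step 4: inactive bounds are conditionally independent.** Let $\mathcal F$ be generated by $c$, $B$, $\xi^*$ and $(a_i)_{i\notin B}$. By convexity, deleting inactive bounds preserves both the minimizer and its uniqueness.

For a fixed set $B_0$, consider the problem with the bounds indexed by $B_0$ deleted. It depends only on $c$ and $(a_i)_{i\notin B_0}$. Up to a null set, $B=B_0$ holds exactly when this problem has a unique minimizer $\zeta$, which is at a bound outside $B_0$ and satisfies $\zeta_i-1<a_i<\zeta_i$ for all $i\in B_0$.

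It follows that, given $\mathcal F$, the numbers $d_i=\xi_i^*-a_i$ for $i\in B$ are independent, with densities

$$p_i(d)\propto e^{-(\xi^*_i-d)^2/(2s^2)}\quad\text{on }(0,1).$$

Put $\Lambda_i=\exp\big(\max_{d\in[0,1]}|\xi^*_i-d|/s^2\big)$. Then $\log p_i$ is $(\log\Lambda_i)$-Lipschitz, so $\Lambda_i^{-1}\le p_i\le\Lambda_i$.

**Step 5: a coupling.** Given $\mathcal F$, generate pairs $(d_i,d_i')$ and a set $H\subset B$, independently over $i\in B$, as follows. With probability $1-1/\Lambda_i$, draw $d_i=d_i'$ from the density proportional to $p_i-1/\Lambda_i$. Otherwise draw $d_i'$ uniformly from $(0,1)$, and:

- if $d_i'<\frac13$, set $d_i=\frac32d_i'$;
- if $d_i'>\frac23$, set $d_i=1-\frac32(1-d_i')$;
- in the remaining case, put $i$ in $H$ and draw a fresh uniform $d_i$.

These three cases together make $d_i$ uniform, so both $d_i$ and $d_i'$ have density $p_i$. Define $a'_i=\xi_i^*-d_i'$ on $B$ and $a_i'=a_i$ elsewhere, and define $V'$ from $a'$. Then $(c,a',\xi^*)$ has the same law as $(c,a,\xi^*)$.

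In every case $[-d_i,1-d_i]\subset3[-d_i',1-d_i']$, so $V\subset3V'$. Moreover, for $i\in B$,

$$\mathbb P(i\in H\mid\mathcal F,d)=\frac1{3\Lambda_ip_i(d_i)}\ge\frac1{3\Lambda_i^2}. \tag{12}$$

**Step 6: variables between their bounds.** Define

$$\ell(z,d)=\mathrm{dist}(z,[-d,1-d]),\qquad\bar\ell(z)=\int_0^1\ell(z,d)\,\mathrm dd .$$

For $v\in V$ and $i\in B$ we have $\ell(v_i,d_i)=0$ and $\bar\ell(v_i)=v_i^2/2$. Let $W=\max_{v\in V}\{\lambda\sum_{i\in B}v_i^2-g(v)\}$, and choose a maximizer that depends only on $(\mathcal F,d)$. By (12) and the inclusion $V\subset3V'$,

$$\mathbb EW\le\mathbb E\max_{v\in3V'}\Big\{\sum_{i\in H}6\lambda\Lambda_i^2\big(\bar\ell(v_i)-\ell(v_i,d_i)\big)-g(v)\Big\}.$$

Given $(\mathcal F,d',H)$, the $d_i$ with $i\in H$ are independent and uniform. By Jensen's inequality, replacing $\bar\ell(v_i)$ with $\ell(v_i,\tilde d_i)$ for independent copies $\tilde d_i$ can only increase the expectation. Exchanging $d_i$ and $\tilde d_i$ at random then multiplies each term by an independent sign $\varepsilon_i$.

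The function $z\mapsto\ell(z,\tilde d_i)-\ell(z,d_i)$ is 1-Lipschitz. The $i$-th term is therefore $t_i$-Lipschitz in $v_i$, where

$$t_i=6\lambda\exp\big(2(|a_i'|+1)/s^2\big)\ge6\lambda\Lambda_i^2 .$$

For $i\notin H$ we regard the term as the zero function.

We now use the contraction principle in the following form. If $\rho$ is $t$-Lipschitz and $A$ is a bounded function on a bounded set, then

$$\mathbb E_\varepsilon\sup_v\{\varepsilon\rho(v_i)+A(v)\}\le\tfrac12\sup_{v,v'}\{t|v_i-v_i'|+A(v)+A(v')\}=\mathbb E_\varepsilon\sup_v\{\varepsilon tv_i+A(v)\}.$$

Apply this to each coordinate in turn, and use $g(3v)\ge3g(v)$. Then (11), for the instance $(c,a')$, gives

$$\mathbb EW\le3\,\mathbb E\max_{v\in V'}\Big\{\sum_i\varepsilon_it_iv_i-g(v)\Big\}\le108De^{12/s^2}\lambda^2n, \tag{13}$$

because $\mathbb Ee^{4|a_i'|/s^2}\le2e^{8/s^2}$.

Finally, average (10) and (13), each with $2\lambda$ in place of $\lambda$. The resulting constant is $(4+216e^{12/s^2})D\le\chi_s$. ∎

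**Dependence on $s$.** For small $s$, take $n=\lfloor e^{1/(512s^2)}/8\rfloor$ and $\Pi=I-\mathbf 1\mathbf 1^\top/n$. Let $G$ stack $\Pi/2$ and $-\Pi/2$. Take $h_0=-\mathbf 1/16$, $\psi(w)=100n\|w_+\|_1$, and costs uniform on $[-1,1]$.

With probability at least $\frac12$, all $h_j$ lie in $[-\frac18,0]$. In that case $f(x^*)\le f(0)=0$, so every constraint is violated by at most $1/100$, and all $x_i^*$ lie within $0.27$ of their mean. One of the points $x^*\pm\frac15\mathbf 1$ is then in the box, and moving to it changes $f$ by at most $|\sum_ic_i|/5$.

The expectation in Theorem 3.1 is thus at least $\lambda n/50-\sqrt n/5$. Choosing $\lambda=20/\sqrt n$ shows that any valid constant is at least $\sqrt n/2000=e^{\Omega(1/s^2)}$.

## G Proofs of Corollaries 3.2 and 3.3

**Corollary 3.2.** Take $\psi(w)=2R\sqrt n\|w_+\|$. The maximum in Theorem 3.1 is nonnegative, so the bound remains true after restricting to $\Omega$. Hence $\mathcal L\le\mathcal G/\lambda+\chi_s\lambda$ for all $\lambda>0$. Optimizing over $\lambda$ proves part 1.

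For part 2, we use the ergodic bound of Chambolle & Pock (2016, Theorem 1). If $\tau\sigma\|G\|_2^2<1$, the averages of $K$ PDHG steps satisfy

$$L(\bar x,y)-L(x,\bar y)\le\frac1K\Big(\frac{\|x-x^0\|^2}\tau+\frac{\|y-y^0\|^2}\sigma\Big)$$

for all $x$ in the box and $y\ge0$. Suppose $\mathcal L(x^0)\le\delta^2$, and take $y^0=0$, $\tau=\delta/(2R)$ and $\sigma=R/\delta$. Arguing as for (8) gives $\mathcal G(\bar x)\le6R\delta/K$. By part 1,

$$\mathcal L(\bar x)\le2\sqrt{6\chi_sR\delta/K}.$$

The case $\delta=1$ is the first claim. After $\lceil384\chi_sR/\delta^3\rceil$ steps the loss is at most $\delta^2/4$. Restarting from the average with $\delta=1,\frac12,\frac14,\dots$ gives the stated depth. The schedule is fixed, so the construction in Appendix D realizes it with constant width.

For part 3, take $\psi(w)=\|w_+\|_1$. Apply Theorem 3.1 to the primal problem, and to the dual problem, whose data are $(-G^\top,-h,-c)$ in place of $(G,c,h)$. The two suboptimalities sum to the duality gap. Add the two inequalities and optimize over $\lambda$. ∎

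**Corollary 3.3.** Let $X$ be the output of the given network, and let $\hat x$ be the output of the network in Theorem 2.4. For $j=1,2$, put $M_j=\frac1n\mathbb E_j\|X-\hat x\|^2$. The quantity $(X_i-\hat x_i)^2\in[0,1]$ is a fixed function of the neighborhood of variable $i$. Hence $|M_1-M_2|\le d$.

Moreover, $|(X_i-x_i^*)^2-(X_i-\hat x_i)^2|\le2|\hat x_i-x_i^*|$. Cauchy–Schwarz and Theorem 2.4 give

$$|\mathcal L_j-M_j|\le2\sqrt{54\,\theta}+\mathbb P_j(\Omega^c).$$

The claim follows from the triangle inequality and $4\sqrt{54}<30$. ∎
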